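# Using large equivalence queries to identify μ-formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin proved that monotone μ-formulas (read-once formulas) cannot be identified with polynomially many equivalence queries if the hypotheses must also be μ-formulas. We ask how much larger the hypotheses must be before this changes. For monotone formula hypotheses the answer is cubic. Size $O(n^3)$ suffices, and size $n^{3-o(1)}$ is necessary, even if the target is in disjunctive normal form and $n^{1-\epsilon}$ membership queries are allowed. More generally, for $2\log n\le t\le\sqrt n$, the least size with which $2^t$ equivalence queries identify all monotone μ-formulas is $n^{3-o(1)}/t^2$. In particular, the exponent $\sqrt n$ in Angluin's lower bound is the correct one for hypotheses of quadratic size. The main tool is an inequality for AND/OR trees that multiplies the length–width bound of Moore and Shannon by the rank bound of Razborov.

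## 1 Definitions

### 1.1 Trees, witnesses and formulas

An *AND/OR tree* is a rooted tree whose internal vertices are labelled AND or OR. The labels need not alternate.

Witnesses are sets of leaves, defined recursively. A leaf is its own only *positive witness* and its own only *negative witness*. A positive witness of an OR vertex is a positive witness of one of its children. A negative witness of an OR vertex is a union of negative witnesses, one from each child. The rules for AND are dual. These sets are the minimal witnesses of [2]. Under an assignment to the leaves, the tree has value 1 exactly when some positive witness is all 1's, and value 0 exactly when some negative witness is all 0's.

A *formula* is a constant or an AND/OR tree with leaves labelled by literals over $X_1,\ldots,X_n$. Its *size* is its number of leaves. It is *monotone* if it has no negative literals, and *unate* if no variable occurs with both signs. It is a *μ-formula* if no variable occurs twice, and a *μ-DNF formula* if it is also a disjunction of monomials. Monotone formulas and μ-formulas are both unate.

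### 1.2 Matrices

Let $M$ be a real matrix with row set $U$ and column set $V$. A *rectangle* is a set $A\times B$ with $A\subseteq U$ and $B\subseteq V$. We write $\mathrm{rk}(A,B)$ for the rank of the corresponding submatrix, which is 0 if $A$ or $B$ is empty. Logarithms are to base 2.

### 1.3 Queries

The target is an unknown monotone μ-formula $f$. A *membership query* returns $f(x)$ for a chosen vector $x$. An *equivalence query* proposes a formula $h$, the *hypothesis*. It returns "yes" if $h\equiv f$, and otherwise an arbitrary $x$ with $h(x)\ne f(x)$.

A deterministic algorithm *identifies* a class if it always obtains the reply "yes" on targets from that class. Once hypotheses of size $n$ are allowed, this convention differs from that of [2] by at most one query.

Let $Q(n,s)$ be the least number of equivalence queries that suffices to identify the monotone μ-formulas, with unate hypotheses of size at most $s$ and no membership queries. Our upper bounds use only monotone hypotheses. We place no limit on computation time.

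## 2 Previous results on hypothesis size

Angluin [2] showed that membership queries identify monotone μ-formulas in polynomial time. Angluin, Hellerstein and Karpinski [4] give an algorithm that uses $O(n^2)$ of them. With equivalence queries alone and μ-formulas as hypotheses, the argument of [2] gives a lower bound of $2^{\Omega(\sqrt n)}$.

That argument uses approximate fingerprints [3]. It rests on Lemma 6 of [2]: the least size of a positive witness times the least size of a negative witness is at most the number of leaves. This is the series–parallel case of the length–width inequality of Moore and Shannon [14].

Under cryptographic assumptions, no choice of efficiently evaluable hypotheses permits identification from equivalence queries in polynomial time [12, 13]. Larger hypotheses do reduce the number of queries. Bshouty et al. [6] showed how to form them by applying an amplifier to random consistent candidates. Our upper bound, in Section 3, is their method with a Moore–Shannon amplifier. Boppana [5] proved that this kind of amplification is optimal for read-once amplifiers. However, a learner is not obliged to build its hypotheses this way.

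The closest earlier work is that of Hellerstein, Kletenik, Sellie and Servedio [11]. They determine the trade-off between the number and size of equivalence queries for polynomial-size DNF targets with DNF hypotheses. Their lower bound depends on the hypotheses having depth two.

At unrestricted depth, the two evident approaches stop near $n^2$. The length–width argument multiplies two Hamming distances, each at most $n$. Counting descriptions does no better, because a majority of $O(n)$ μ-formulas is an adequate hypothesis and is described by $O(n^2\log n)$ bits.

To go further we need a composition theorem whose inner function is a majority with a wide promised gap. The composition theorem of Gál, Tal and Trejo Nuñez [9] requires agreement with majority on the middle slices of the cube. The monotone composition theorem of de Rezende et al. [7] concerns inner functions obtained by lifting. We prove the bound we need in Section 4, using Razborov's rank measure [15] for the outer function. The submodularity of that measure has been used before [16, 17]. The new points are the product inequality, Theorem 4, and the resulting lower bound, Theorem 8.

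## 3 Hypotheses of cubic size suffice

For $d$ a power of two, define the *amplifier* $A_d$ as follows. The tree $A_1$ is a leaf, and
$$A_{2d}=(A_d\wedge A_d)\vee(A_d\wedge A_d),$$
where the four copies are disjoint.

**Lemma 1** *The tree $A_d$ has $d^2$ leaves. Each of its witnesses has exactly $d$ leaves, and there are at most $4^{d-1}$ witnesses of each kind.*

*Proof.* A witness of $A_{2d}$ is formed by choosing two of the four copies and a witness in each. The copies can be chosen in two ways for a positive witness and four ways for a negative one. Since $4(4^{d-1})^2=4^{2d-1}$, the claims follow by induction. Q.E.D.

Let $0<\delta\le 1/8$, and let $d$ be a power of two with $(4\delta)^d<2^{-n}$.

**The amplification algorithm**

1. Let $K$ be the set of all monotone μ-formulas over $X_1,\ldots,X_n$, up to equivalence.
2. Call a vector *settled* if at least $(1-\delta)|K|$ members of $K$ agree on it. Find a monotone formula $h$ of size at most $d^2n$ that takes the majority value on every settled vector.
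3. Make an equivalence query with $h$, and halt if the reply is "yes". Otherwise delete from $K$ the formulas that agree with $h$ on the counterexample, and go to step 2.

**Theorem 2** *With monotone hypotheses of size $O(n^3)$, the monotone μ-formulas can be identified by $O(n\log n)$ equivalence queries. For all sufficiently large $n$ and $2\log n\le t\le n$,*
$$Q(n,\,64n^3/t^2)\le 2^t.$$

*Proof.* To see that step 2 is possible, replace the leaves of $A_d$ by independent uniform members of $K$. The result is wrong on a given settled vector only if all the leaves of some witness of the wrong kind are wrong. By Lemma 1 this has probability at most $(4\delta)^d<2^{-n}$. Hence some choice is right on every settled vector.

Whether or not a counterexample is settled, it removes at least a fraction $\delta$ of $K$. The target is never removed, and initially $\log|K|=O(n\log n)$. There are therefore $O(\delta^{-1}n\log n)$ queries.

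Taking $\delta=1/8$ gives the first assertion. For the second, take $\delta=2^{-t/3}$ and $4n/t<d\le 8n/t$. For large $n$ we have $4\delta\le2^{-t/4}$, so this choice of $d$ is admissible. The number of queries is at most $2^t$ because $2^{2t/3}\ge n^{4/3}$. Q.E.D.

## 4 Witnesses and rank

Fix a matrix $M$ with nonempty row set $U$ and column set $V$. For nonnegative integer-valued functions $\alpha$ on $U$ and $\beta$ on $V$, define
$$\Phi(\alpha,\beta)=\sum_{i\ge1}\sum_{j\ge1}\mathrm{rk}\big(\{u:\alpha(u)\ge i\},\ \{v:\beta(v)\ge j\}\big).$$
For the $1\times1$ matrix with entry 1, this is just the product $\alpha\beta$.

**Lemma 3** *The function $\Phi$ is nondecreasing and subadditive in each argument separately.*

*Proof.* It is nondecreasing because adding rows or columns cannot lower the rank.

For subadditivity we use the greedy formula for matroids [8]. Fix $B\subseteq V$, and call a set of rows *independent* if their restrictions to $B$ are linearly independent. Write $U_i=\{u:\alpha(u)\ge i\}$. For any independent set $I$,
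$$\sum_{u\in I}\alpha(u)=\sum_{i\ge1}|I\cap U_i|\le\sum_{i\ge1}\mathrm{rk}(U_i,B).$$
Equality holds if we choose a basis of the smallest nonempty $U_i$ and extend it in turn to bases of the larger ones. Thus the right side equals $\max_I\sum_{u\in I}\alpha(u)$.

A maximum of linear functions of $\alpha$ is subadditive. Summing over the sets $B=\{v:\beta(v)\ge j\}$ proves subadditivity in $\alpha$. The argument for $\beta$ is symmetric. Q.E.D.

**Theorem 4** *Let $T$ be an AND/OR tree in which each leaf $\ell$ is assigned a rectangle $U_\ell\times V_\ell$. Let $a$ and $b$ be positive integers such that:*

1. *for every row $u$, every negative witness has at least $a$ leaves $\ell$ with $u\in U_\ell$;*
2. *for every column $v$, every positive witness has at least $b$ leaves $\ell$ with $v\in V_\ell$.*

*Then*
$$a\,b\,\mathrm{rk}(U,V)\le\sum_\ell \mathrm{rk}(U_\ell,V_\ell).$$

*Proof.* For a vertex $w$, let $\alpha_w(u)$ be the minimum, over negative witnesses of $w$, of the number of leaves $\ell$ in the witness with $u\in U_\ell$. Define $\beta_w(v)$ in the same way from positive witnesses and the sets $V_\ell$. Put $\Phi_w=\Phi(\alpha_w,\beta_w)$.

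At a leaf $\ell$ the two functions are the indicators of $U_\ell$ and $V_\ell$, so $\Phi_\ell=\mathrm{rk}(U_\ell,V_\ell)$.

Suppose $w$ is an OR vertex, and let $z$ range over its children. Then $\alpha_w=\sum_z\alpha_z$ and $\beta_w=\min_z\beta_z$. By Lemma 3,
$$\Phi_w\le\sum_z\Phi(\alpha_z,\beta_w)\le\sum_z\Phi(\alpha_z,\beta_z)=\sum_z\Phi_z.$$
The same inequality holds at an AND vertex, with the two arguments exchanged. So the value at the root is at most $\sum_\ell\Phi_\ell$.

At the root, $\alpha\ge a$ and $\beta\ge b$ everywhere. Each of the $ab$ terms of $\Phi$ with $i\le a$ and $j\le b$ therefore equals $\mathrm{rk}(U,V)$. Q.E.D.

A $1\times1$ matrix gives the length–width inequality, and $a=b=1$ gives Razborov's bound. We shall apply the theorem in the following form.

**Corollary 5** *Assign to each variable a rectangle on which $M$ has rank at most one, and say that the variable serves the rows and columns of that rectangle. For positive integers $a$ and $b$, define two sets of vectors:*

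- *$x\in Y_1$ if, for some row, fewer than $a$ of the variables serving it are 0 in $x$;*
- *$x\in Y_0$ if, for some column, fewer than $b$ of the variables serving it are 1 in $x$.*

*Every unate formula $h$ that is 1 on $Y_1$ and 0 on $Y_0$ has size at least $ab\,\mathrm{rk}(U,V)$.*

*Proof.* Substitute 1 for every variable that occurs negated in $h$, and eliminate constants. The new formula is still 1 on $Y_1$, because $Y_1$ is closed upward. It is still 0 on $Y_0$, because replacing leaves by 0 cannot raise its value. So we may assume that $h$ is monotone. It is not constant, since $Y_1$ and $Y_0$ are nonempty.

Give each leaf the rectangle of its variable. Suppose a negative witness has fewer than $a$ leaves serving some row. Set its variables to 0 and all others to 1. This vector lies in $Y_1$ and falsifies $h$, a contradiction. Thus condition 1 of Theorem 4 holds, and condition 2 follows dually. Each leaf contributes at most one to the sum in that theorem. Q.E.D.

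## 5 Smaller hypotheses do not suffice

We build targets that recognize the rows of a matrix in spite of noise. In Corollary 5, the numbers $a$ and $b$ will both be nearly $n$, and the rank will be nearly $n/t^2$.

### 5.1 A matrix with a small cover

The next lemma is a product version of Razborov's example [15], the disjointness matrix of small sets.

**Lemma 6** *Let $k\ge1$ and $1\le r\le2^{k^2}$ be integers. There is a nonsingular $r\times r$ matrix whose entries are covered by $16^k$ rectangles, on each of which it is constant.*

*Proof.* Index rows and columns by $k$-tuples over an alphabet of $2^k$ symbols. Let the $(u,v)$ entry be 1 if $u_j\ne v_j$ for all $j$, and 0 otherwise. This is the $k$-th tensor power of $J-I$, where $J$ is the all-1's matrix of order $2^k$. The eigenvalues of $J-I$ are $2^k-1$ and $-1$, so the matrix is nonsingular.

The 0's are covered by the $k2^k$ rectangles $\{u:u_j=c\}\times\{v:v_j=c\}$.

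For subsets $S_1,\ldots,S_k$ of the alphabet, the rectangle
$$\{u:u_j\in S_j\text{ for all }j\}\times\{v:v_j\notin S_j\text{ for all }j\}$$
contains only 1's. If the subsets are uniformly random, it contains a given 1 with probability $4^{-k}$. Hence $2k^24^k$ independent rectangles miss that entry with probability at most $e^{-2k^2}$. There are only $2^{2k^2}$ entries, so some choice covers all the 1's.

In total we have used at most $3k^24^k\le16^k$ rectangles. Pad the list with empty rectangles and restrict to a nonsingular $r\times r$ submatrix. Q.E.D.

### 5.2 The target class

Let $n\ge2$, and let $t$ be an integer with $2\log n\le t\le\sqrt n$. Put
$$R=n/t^2,\qquad k=\big\lceil\sqrt{\log 2R}\,\big\rceil,\qquad \gamma=2^{28+16k}.$$
Thus $\gamma=2^{O(\sqrt{\log n})}=n^{o(1)}$, and $\gamma$ is bounded when $R$ is bounded.

If $R\ge16^k$, set $m=16^k$ and $r=\lfloor R/m\rfloor$, and take the matrix of Lemma 6. Otherwise set $m=r=1$ and take the $1\times1$ matrix with entry 1. In either case we have a nonsingular matrix $M$ of order $r$, covered by constant rectangles $U_i\times V_i$ for $i=1,\ldots,m$. Moreover,
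$$m\le16^k,\qquad r\ge \frac{R}{2\cdot16^k},\qquad rmt^2\le n.$$

Choose disjoint groups $G_1,\ldots,G_m$ of $g=\lfloor n/m\rfloor$ variables each. Let $d$ be the power of two with $t/4<d\le t/2$. We use two target trees.

**The general tree** is
$$\bigvee_{u}\ \bigwedge_{i:\,u\in U_i}A(u,i),$$
where $u$ ranges over the rows and each $A(u,i)$ is a copy of $A_d$. The leaves of $A(u,i)$ *belong to* row $u$ and have *type* $i$.

**The DNF tree** is a disjunction of $d$ monomials for each row $u$. Each of these monomials has $d$ leaves of type $i$ for every $i$ with $u\in U_i$. Its leaves belong to $u$.

In both trees there are at most $rd^2\le g/4$ leaves of each type. A *labelling* assigns distinct variables to the leaves, using $G_i$ for the leaves of type $i$. Every labelling gives a monotone μ-formula, and for the DNF tree it gives a monotone μ-DNF formula.

Set $b=\lfloor g/2^{12}\rfloor+1$. Set $a=b$ for the general tree and $a=\lfloor g/(2^{10}md)\rfloor+1$ for the DNF tree. Since $g\ge n/(2m)$, the bounds above give
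$$\frac{abr}{2}\ \ge\ \begin{cases} n^3/(\gamma t^2)&\text{for the general tree,}\\ n^3/(\gamma t^3)&\text{for the DNF tree.}\end{cases}\tag{1}$$

### 5.3 Finding a counterexample

Fix one of the two trees. A *partial labelling* $\rho$ labels some of the leaves, and $|\rho|$ is their number. For a set $K$ of labellings, let $K_\rho$ be the set of members that extend $\rho$.

We say that a nonempty $K$ is *spread over $\rho$* if $K=K_\rho$ and
$$|K_{\rho'}|\le(4/g)^j|K|$$
whenever $\rho'$ extends $\rho$ to $j$ further leaves.

**Lemma 7** *Suppose $K$ is spread over $\rho$ and $|\rho|<r/2$. Let $h$ be a unate formula of size less than $abr/2$. Then there is a vector on which fewer than $2^{-t-1}|K|$ members of $K$ agree with $h$.*

*Proof.* Set the variables used by $\rho$ to 0, both in $h$ and in every vector considered below. Let $U'$ be the set of rows to which no leaf labelled by $\rho$ belongs. The submatrix with rows $U'$ and all columns has rank $|U'|>r/2$.

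Assign the rectangle $(U_i\cap U')\times V_i$ to each remaining variable of $G_i$. Assign $\emptyset\times\emptyset$ to the variables in no group. Define $Y_1$ and $Y_0$ for this submatrix as in Corollary 5. By that corollary, $h$ is 0 somewhere on $Y_1$ or 1 somewhere on $Y_0$.

It remains to show that few members of $K$ are 0 on any given vector of $Y_1$, or 1 on any given vector of $Y_0$. Choose a member of $K$ uniformly. We use the following consequence of being spread. Given $d$ leaves not labelled by $\rho$ and a set of at most $c$ variables, the probability that all $d$ leaves receive variables from that set is at most $(4c/g)^d$.

Let $x\in Y_1$, and let $u\in U'$ be a row showing this. The leaves belonging to $u$ are not labelled by $\rho$. They receive variables serving $u$, of which at most $a-1$ are 0 in $x$.

- For the general tree, the value 0 requires an all-0 negative witness in one of at most $m$ amplifiers $A(u,i)$. By Lemma 1 this has probability at most $m(16(a-1)/g)^d\le n2^{-8d}$.
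- For the DNF tree, it requires a 0 in each of the $d$ monomials of $u$. There are at most $(md)^d$ ways to choose one leaf from each. The probability is at most $(4md(a-1)/g)^d\le2^{-8d}$.

Now let $x\in Y_0$, and let $v$ be a column showing this. For each row $u$ of $M$, choose an index $i(u)$ whose rectangle contains $(u,v)$. At most $b-1$ variables of $G_{i(u)}$ are 1 in $x$. Every leaf labelled by $\rho$ has value 0.

- For the general tree, the value 1 requires an all-1 positive witness in some $A(u,i(u))$. Such a witness contains no leaf labelled by $\rho$. The probability is at most $r(16(b-1)/g)^d\le n2^{-8d}$.
- For the DNF tree, it requires that in some monomial of some row $u$, all $d$ leaves of type $i(u)$ have value 1. Again none of them is labelled by $\rho$. The probability is at most $rd(4(b-1)/g)^d\le n2^{-8d}$.

Finally, $n\le2^{t/2}$ and $8d>2t$, so $n2^{-8d}<2^{-3t/2}\le2^{-t-1}$. Q.E.D.

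### 5.4 The adversary

The replies to queries may destroy the property of being spread. We restore it by fixing a few leaves, a device familiar from communication complexity [10].

**Theorem 8** *Let $n\ge2$, let $t$ be an integer with $2\log n\le t\le\sqrt n$, and let $\gamma$ be as in Section 5.2. Suppose an algorithm makes at most $2^t$ equivalence queries, all with unate hypotheses, and at most $n/(\gamma t^2)$ membership queries.*

1. *If it identifies the monotone μ-formulas, then on some run it uses a hypothesis of size at least $n^3/(\gamma t^2)$.*
2. *If it identifies the monotone μ-DNF formulas, then on some run it uses a hypothesis of size at least $n^3/(\gamma t^3)$.*

*Proof.* Use the general tree for part 1 and the DNF tree for part 2. By (1), it is enough to defeat an algorithm whose hypotheses all have size less than $abr/2$. Put $q=\lfloor n/(\gamma t^2)\rfloor$, and note that $q<r/2$.

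Let $\Lambda$ be the set of all labellings, and let $K$ be the set of those consistent with the replies so far. Define
$$\Psi(K)=\max_\rho\ (g/4)^{|\rho|}\,\frac{|K_\rho|}{|\Lambda|}.$$
Initially $\Psi\ge1$, as the empty partial labelling shows.

Suppose $K$ is nonempty and $\rho$ attains the maximum. Comparing $\rho$ with its extensions shows that $K_\rho$ is spread over $\rho$. Also, at most $g/4$ leaves have any one type, so $|\Lambda_\rho|/|\Lambda|\le(2/g)^{|\rho|}$. Hence
$$\Psi(K)\le2^{-|\rho|}.\tag{2}$$

Before each reply, the adversary chooses a maximizing $\rho$. It answers a membership query with the majority value in $K_\rho$, which retains at least half of $\Psi$. Provided $|\rho|<r/2$, it answers an equivalence query with the counterexample that Lemma 7 gives for $K_\rho$. This retains more than a fraction $1-2^{-t-1}$ of $\Psi$.

After at most $q$ replies of the first kind and $2^t$ of the second, we have $\Psi>2^{-q-1}$. By (2), every maximizing $\rho$ then has $|\rho|\le q<r/2$. So by induction the adversary can always reply as described.

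At the end $\Psi>0$, and thus $K$ is nonempty. For any target in $K$, all the replies were legal and no equivalence query was answered "yes". Q.E.D.

Combining the upper and lower bounds answers our question.

**Corollary 9**

1. *For integers $2\log n\le t\le\sqrt n$, the least $s$ with $Q(n,s)\le2^t$ is $n^{3-o(1)}/t^2$.*
2. *Polynomially many equivalence queries with unate hypotheses require size $n^{3-o(1)}$. This holds even for monotone μ-DNF targets with $n^{1-\epsilon}$ membership queries allowed, for any fixed $\epsilon>0$.*
3. *For every fixed $c>0$, $Q(n,cn^2)=2^{\Theta(\sqrt n)}$.*

*Proof.* Part 1 follows from Theorems 2 and 8, since $\gamma=n^{o(1)}$. Part 2 is the second part of Theorem 8 with $t=\Theta(\log n)$.

For the upper bound in part 3, take $t$ to be a large constant times $\sqrt n$ in Theorem 2. For the lower bound, the size in the first part of Theorem 8 is $(R/\gamma)n^2$, and $R/\gamma$ tends to infinity with $R$. So it exceeds $cn^2$ when $t$ is a sufficiently small constant times $\sqrt n$. Q.E.D.

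## 6 Hypotheses of less than quadratic size

When $t$ is much larger than $\sqrt n$, a single amplifier no longer fits into a μ-formula. The length–width inequality alone still gives the following.

**Theorem 10** *Let $n\ge4$. If $t$ is an integer with $2\log n\le t\le n$ and $s<n^2/(16t)$, then $Q(n,s)>2^t$. If $n$ is even, then*
$$\tfrac12\binom{n}{n/2}\le Q(n,n)\le2^n+1.$$

*Proof.* By Corollary 5 for a $1\times1$ matrix, a unate formula of size less than $ab$ rejects a vector with fewer than $a$ 0's or accepts a vector with fewer than $b$ 1's. The adversary returns such a vector.

For the first assertion, let $a=\lfloor n/t\rfloor$ and $b=\lfloor n/8\rfloor+1$, so that $ab\ge n^2/(16t)$. The targets are the disjunctions of $a$ disjoint monomials of $t$ variables each. All of them accept every vector with fewer than $a$ 0's. A vector with fewer than $b$ 1's is accepted by a fraction at most $n8^{-t}<2^{-t}$ of them. So some target survives $2^t$ counterexamples.

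For the second, let $a=2$ and $b=n/2+1$. The targets are the $\frac12\binom n{n/2}$ disjunctions of two disjoint monomials of $n/2$ variables each. Every counterexample eliminates at most one of them, which gives the lower bound. For the upper bound, always propose a consistent monotone μ-formula. No counterexample can then repeat. Q.E.D.

Thus in the original setting of [2], where the hypotheses are μ-formulas, the number of equivalence queries needed is within a factor $O(\sqrt n)$ of the length of the truth table.

## 7 Comments

The construction also limits derandomization. Take $t=\lceil2\log n\rceil$ in the proof of Lemma 7, with $\rho$ empty and $K$ the set of all labellings. A random monotone μ-formula classifies each vector of $Y_1\cup Y_0$ correctly with probability greater than $1-n^{-2}$. Yet a monotone formula that classifies all of them correctly has size $n^{3-o(1)}$. So for monotone formulas and promise problems, amplifying and then fixing the random choices, in the manner of Adleman [1], gives the best possible exponent.

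We have not determined the trade-off when $t$ is well above $\sqrt n$. There the required size lies between $\Omega(n^2/t)$ and $O(n^3/t^2)$, and these bounds meet when $t$ is linear in $n$. We also do not know whether the factor $\gamma$ can be made polylogarithmic. Finally, our lower bounds do not cover hypotheses that use variables with both signs, since a witness of such a formula may contain contradictory literals.
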